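\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{tw}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The limit of precise positioning:\\ capacity of non-overlapping dots on a fine lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duda observed that a medium written with dots of fixed size holds more information when the dots can be placed on a finer lattice, and he computed the gain in one dimension. We determine how large the gain can be in the plane. Let the dots be non-overlapping translates of a fixed convex body of unit area, let the lattice spacing be $1/k$, and put $L=2\ln k$. As $k\to\infty$, the capacity in nats per unit area is at most
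\[
L-2\ln L-\frac{2\pi/\sqrt3+o(1)}{\sqrt L}.
\]
Parallelograms attain this bound, and every other convex shape falls short by at least a positive constant depending on the shape. For cubes in any fixed dimension $m$ the capacity is $L-m\ln L+o(1)$, where $L=m\ln k$. The leading term in the plane is due to Nagy and Zeger.
\end{abstract}

\section{Introduction}

Suppose that a head writes square dots of unit area. If the possible positions form a lattice of spacing 1, each unit of area holds one bit. If the spacing is $1/k$, there are $k^2$ times as many positions, but two written dots must not overlap. Duda \cite{duda} uses this trade, with round dots, to motivate coding on constrained lattices. Refining the lattice by $\sqrt2$ gives the Hard Square model and a gain of 17\%. He solves the one-dimensional case and notes that the gain grows without bound. The goal of this paper is to find how far the same idea can be taken in higher dimensions.

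\begin{df}
A \emph{dot} is a translate of a fixed convex body $B\subset\R^m$ of volume 1. A valuation $k^{-1}\Z^m\to\{0,1\}$ is \emph{allowed} if the dots placed at its ones have disjoint interiors. The \emph{capacity} is
\[
C_B(k):=\lim_{R\to\infty}R^{-m}\ln\#\{\text{allowed valuations of the nodes in }[0,R)^m\}.
\]
\end{df}

Capacity is measured in nats per volume of one dot. Throughout, $L:=m\ln k$, the shape $B$ is fixed, and $k\to\infty$.

\begin{tw}\label{cubes}
If $B$ is a parallelepiped in $\R^m$, then $C_B(k)=L-m\ln L+o(1)$.
\end{tw}

\begin{tw}\label{squares}
If $B$ is a parallelogram in the plane, then
\[
C_B(k)=L-2\ln L-\frac{2\pi/\sqrt3+o(1)}{\sqrt L}.
\]
\end{tw}

\begin{tw}\label{shapes}
If $B$ is any other convex body in the plane, there is $c_B>0$ such that $C_B(k)\le L-2\ln L-c_B$ for all large $k$.
\end{tw}

Theorem \ref{cubes} says that the capacity in dimension $m$ is $m$ times the one-dimensional capacity, up to $o(1)$. Each coordinate of a dot can carry a full one-dimensional code, and collisions between diagonal neighbors cost asymptotically nothing. Theorem \ref{squares} gives the exact leading cost of these collisions in the plane. Theorem \ref{shapes} shows that no other convex shape improves on it.\\

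\textbf{Earlier work.} These models are the checkerboard constraints of Weeks and Blahut \cite{wb}. Nagy and Zeger \cite{nz} found their leading asymptotics in the plane. In our notation their result is $C_B(k)\sim d(B)L$, where $d(B)$ is the density of the densest packing by translates of $B$. This does not distinguish squares from hexagons.

The continuous version of the cube model is the gas of parallel hard cubes, for which bounds near close packing go back to Hoover \cite{hoover}. The lower bound presented in \cite{hhb} translates into $C_B(k)\ge L-m\ln L-(m-1)-o(1)$, and the additive constant is estimated there by simulation. We know of no earlier proof determining that constant for $m\ge2$, or the term after it. Hadas and Peled \cite{hp} study a different limit, in which the lattice is fixed and the weight of a dot grows.

Several of our tools are borrowed. Describing a packing by its gaps goes back to Tonks \cite{tonks}, and the version in Section 5 is Stanley's transfer map \cite{stanley}. Our planar arrangement is a perturbation of the classical tiling by squares of two sizes. Twisted arrangements with small holes have been seen in simulations of hard triangles \cite{gqd}. The entropy cost of keeping lines from crossing is familiar from de Gennes \cite{dg} and Fisher \cite{fisher}, and we bound it with the functional of Donsker and Varadhan \cite{dv}.\\

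In the \textbf{second section} the lattice is replaced by continuous positions.

In the \textbf{third section} we count one-dimensional codes that stay in a narrow band.

In the \textbf{fourth section} these codes are placed along a slightly turned lattice, which gives the lower bounds on capacity.

In the \textbf{fifth section} we prove the upper bound for cubes by rounding each packing to a coarse skeleton that carries almost no information.

In the \textbf{sixth section} we refine that bound in the plane. Neighboring rows lose entropy when their offset is small and waste area when it is large. The balance gives $2\pi/\sqrt3$.

In the \textbf{seventh section} we treat the remaining planar shapes.

\section{Infinitesimal limit}

A \emph{packing} is a set of dots with disjoint interiors. For $z>0$ put
\[
Z_R(z):=\sum_{N\ge0}\frac{z^N}{N!}\,
\mathrm{Vol}\{(v_1,\dots,v_N):\text{ the dots }B+v_i\text{ form a packing in }[0,R]^m\},
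\]
\[
P_B(z):=\lim_{R\to\infty}R^{-m}\ln Z_R(z).
\]
It is standard that this limit exists, and that dilates of any parallelepiped give the same limit per unit volume \cite{ruelle}. So $P_B$ is unchanged by volume-preserving linear maps, and parallelepipeds may be replaced by the unit cube. Since $N\le R^m$, the function $P_B$ is nondecreasing and 1-Lipschitz in $\ln z$.

\begin{lem}\label{cont}
$C_B(k)=P_B(k^m)+O(k^{-1}\ln k)$.
\end{lem}
\begin{proof}
Two dots have disjoint interiors exactly when their positions are at distance at least 1 in the norm with unit ball $B-B$. Rounding positions down to $k^{-1}\Z^m$ changes this distance by at most $c/k$, where $c=c(B)$. The positions rounded to a given node have volume $k^{-m}$. Hence, for $z=k^m$,
\[
P_{(1+c/k)B}(z)\le C_B(k)\le P_{(1-c/k)B}(z).
\]
Now use the scaling $P_{\alpha B}(z)=\alpha^{-m}P_B(\alpha^mz)$ and the Lipschitz property.
\end{proof}

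From now on $z=e^L$. Until Section 7 the dot is the unit cube. With $p=P_B(z)$, we will prove
\begin{align}
L&=p+m\ln p+o(1),\label{goal1}\\
L&=p+2\ln p+\big(2\pi/\sqrt3+o(1)\big)p^{-1/2}\qquad(m=2).\label{goal2}
\end{align}
Either relation gives $\ln p=\ln L+O(L^{-1}\ln L)$. By Lemma \ref{cont} they imply Theorems \ref{cubes} and \ref{squares}.

\section{One-dimensional model in a band}

Let
\[
W_n(\sigma):=\{w\in\R^n:0<w_1<\dots<w_n<\sigma\},\qquad
\lambda_n:=\frac{\pi^2}{2}\sum_{j=1}^n j^2\sim\frac{\pi^2n^3}{6}.
\]
The lowest Dirichlet eigenvalue of $-\frac12\Delta$ on $W_n(\sigma)$ is $\lambda_n/\sigma^2$. Its eigenfunction is $\det[\sin(\pi jw_i/\sigma)]_{i,j}$.

\begin{df}
A \emph{band} with $n$ rows, width $\sigma$, length $\ell$ and parameter $p$ is an array
\[
x_j(i)=(1+1/p)\,i+p^{-3/4}w_j(i),\qquad 1\le j\le n,\quad 0\le i<\ell,
\]
such that $w(i)\in W_n(\sigma)$ for all $i$, and $x_j(i+1)-x_j(i)\ge1$ for all $j$ and $i<\ell-1$.
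\end{df}

\begin{lem}\label{band}
Fix $n,\sigma$ and $\epsilon>0$. For all large $p$, and then all large $\ell$, the set of bands has volume in $\R^{n\ell}$ at least
\[
\exp\Big(\ell\big[n(1-\ln p)-(\lambda_n\sigma^{-2}+\epsilon)p^{-1/2}\big]\Big).
\]
\end{lem}
\begin{proof}
Write $\lambda=\lambda_n\sigma^{-2}$ and fix a closed ball $W'\subset W_n(\sigma)$. By the eigenfunction expansion of the heat kernel, we can choose $\tau$ so that Brownian motion from any point of $W'$ has probability at least $2e^{-(\lambda+\epsilon/2)\tau}$ of staying in $W_n(\sigma)$ until time $\tau$ and ending in the interior of $W'$.

Start with $w(0)\in W'$ and take $x_j(i+1)-x_j(i)=1+A_{ij}/p$, where the $A_{ij}$ are independent exponential variables of mean 1. Then $w$ is a random walk with steps $p^{-1/4}(A_{ij}-1)$. By Donsker's theorem and compactness of $W'$, for large $p$ this walk realizes the same event in $\lceil\tau\sqrt p\rceil$ steps with probability at least $e^{-(\lambda+\epsilon/2)\tau}$. By iteration, it produces a band with probability at least $\exp(-(\lambda+\epsilon/2)(\ell p^{-1/2}+\tau))$.

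On a band, $\sum A_{ij}=n\ell+O_p(1)$. So the density of the increments of $x$ there is $(p/e)^{n\ell}e^{O_p(1)}$. Divide the probability by this density and integrate over $w(0)\in W'$.
\end{proof}

\section{Approaching the optimum}

We will construct sets of packings of $N=\ell^m$ dots, each dot lying within $1/4$ of its own node in an $\ell\times\dots\times\ell$ piece of a lattice close to $\Z^m$. Suppose that the lattice has cell volume $\nu$ and that the set has volume at least $e^{hN}$ for all large $\ell$. Distinct labelled packings in the set are distinct as unlabelled packings, so
\begin{equation}\label{trial}
P_B(z)\,\nu\ge L+h.
\end{equation}
Any one such construction shows that $P_B(z)\to\infty$. We may therefore use bands with parameter $p=P_B(z)$.

\subsection{Cubes}

\begin{lem}\label{lowcube}
$L\le p+m\ln p+O(p^{-1/2})$.
\end{lem}
\begin{proof}
Take the antisymmetric matrix $M_{ij}=\mathrm{sign}(j-i)\,2^{i+j}$. Place the dot with index $I\in\{0,\dots,\ell-1\}^m$ at
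\[
x(I)=(1+1/p)I+p^{-3/4}\big(MI+w(I)\big),\qquad w(I)\in(0,1)^m.
\]
Along each line of indices in direction $i$, choose the coordinate $w_i$ from a separate band with one row and width 1. Note that $(MI)_i$ is constant on such a line.

Consider two indices with difference $d=I'-I\ne0$. If $\|d\|_\infty\ge2$, their dots are disjoint for large $p$. If $\pm d$ is a coordinate vector, the band separates them. Otherwise $d\in\{0,\pm1\}^m$ has at least two nonzero entries. Every $(Md)_i$ is then a nonempty signed sum of distinct powers of 2, hence a nonzero integer. Since $\sum_id_i(Md)_i=0$, some $i$ has $d_i(Md)_i\ge1$. For this $i$ we get $d_i(x_i(I')-x_i(I))\ge1$. So we always obtain a packing.

As $M$ has trace zero,
\[
\nu=\det\big((1+1/p)\mathrm{Id}+p^{-3/4}M\big)=1+m/p+O(p^{-3/2}).
\]
Lemma \ref{band} gives $h=m(1-\ln p)-O(p^{-1/2})$. Insert these in (\ref{trial}).
\end{proof}

\subsection{Squares}

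In the plane the rows do not need separate bands. It is enough that they keep their order.

\begin{lem}\label{lowsq}
For $m=2$ we have $L\le p+2\ln p+(2\pi/\sqrt3+o(1))p^{-1/2}$.
\end{lem}
\begin{proof}
Fix $n$ and $\theta>0$, and let $n$ divide $\ell$. Take $\ell/n$ bands with $n$ rows and width $n\theta$, and add $bn\theta p^{-3/4}$ to all entries of band number $b=0,1,\dots$. Listing their rows in order gives an $\ell\times\ell$ array with
\[
x_{i+1,j}\ge x_{ij}+1,\qquad x_{i,j+1}\ge x_{ij},\qquad
x_{ij}=(1+1/p)i+p^{-3/4}\big(\theta j+O(n\theta)\big).
\]
Take a second such array $x'$ and put $y_{ij}:=x'_{j,\ell-1-i}$. Place dot $(i,j)$ at $(x_{ij},y_{ij})$.

If $i'>i$ and $j'\ge j$, then $x_{i'j'}-x_{ij}\ge1$. If $j'>j$ and $i'\le i$, then $y_{i'j'}-y_{ij}\ge1$. Up to exchanging the two dots, this covers all pairs, so we have a packing. Here
\[
\nu=(1+1/p)^2+\theta^2p^{-3/2},\qquad
h=2(1-\ln p)-2\Big(\frac{\lambda_n}{n^3\theta^2}+\epsilon\Big)p^{-1/2}.
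\]
By (\ref{trial}),
\[
\limsup\sqrt p\,(L-p-2\ln p)\le\theta^2+\frac{2\lambda_n}{n^3\theta^2}+2\epsilon.
\]
Let $\epsilon\to0$ and $n\to\infty$. The right side tends to $\theta^2+\pi^2/(3\theta^2)$, which equals $2\pi/\sqrt3$ when $\theta^4=\pi^2/3$.
\end{proof}

\section{Upper bound for cubes}

Fix an integer $K\ge2$ and put $\eta=1/K$. Constants in $O(\cdot)$ may depend on $K$. For each large $z$ choose an integer $R\ge p$ with $\ln Z_R(z)\ge(p-1/p)R^m$.

\subsection{Skeletons}

Write a dot as $Q=x(Q)+[0,1)^m$, and let $X(Q)$ be $x(Q)$ rounded down to $\eta\Z^m$. The rounded cubes of a packing are still disjoint. We call their set the \emph{skeleton}. If it has $N$ cubes, the empty volume is $V:=R^m-N$, and exactly $K^mV$ cells of side $\eta$ are vacant. Let $\Omega\subset\R^{mN}$ be the set of packings with a given skeleton, and $|\Omega|$ its volume. Then $Z_R$ is the sum of $z^N|\Omega|$ over all skeletons.

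Scan the cells in lexicographic order. The first cell not yet accounted for is either vacant or the lowest corner of a new cube. Recording these choices gives a prefix-free code for skeletons, with $N$ ones and $K^mV$ zeros in a word. Hence the sum of $(1-1/p)^Np^{-K^mV}$ over all skeletons is at most 1. Some skeleton therefore satisfies
\begin{equation}\label{skel}
NL+\ln|\Omega|\ge p(N+V)-K^mV\ln p-3R^m/p.
\end{equation}
We fix this skeleton until the end of Section 6.

\subsection{Gaps}

\begin{df}
A dot $Q'$ is a \emph{contact} of $Q$ in direction $i$ if $X_i(Q')=X_i(Q)-1$ and $|X_j(Q')-X_j(Q)|<1$ for all $j\ne i$. The \emph{gap} of $Q$ in direction $i$ is
\[
g_i(Q):=x_i(Q)-\max\big(\{X_i(Q)\}\cup\{x_i(Q')+1:Q'\text{ is such a contact}\}\big).
\]
\end{df}

A contact overlaps $Q$ in every coordinate $j\ne i$, so it is separated from $Q$ in coordinate $i$. Thus $0\le g_i(Q)<\eta$. Order the dots by $X_i$. Then $g_i(Q)$ is $x_i(Q)$ minus a function of the $i$-th coordinates of earlier dots. So the map from positions to gaps is injective and preserves volume.

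\begin{lem}\label{slab}
The slabs
\[
\{v:\ x_i(Q)-g_i(Q)<v_i<x_i(Q),\quad X_j(Q)+\eta<v_j<X_j(Q)+1\ \ (j\ne i)\}
\]
are pairwise disjoint and meet no dot. Hence $(1-\eta)^{m-1}\sum_{i,Q}g_i(Q)\le V$.
\end{lem}
\begin{proof}
The slabs of $Q$ lie in its rounded cube. The $i$-th of them has $v_i<X_i(Q)+\eta$, while the others have $v_i>X_i(Q)+\eta$. This proves disjointness.

Suppose that $Q'$ contains a point $v$ of the $i$-th slab of $Q$. It overlaps $Q$ in every other coordinate, so
\[
X_i(Q)<v_i<x_i(Q')+1\le x_i(Q).
\]
Thus $X_i(Q')=X_i(Q)-1$. The bounds on $v_j$ give $|X_j(Q')-X_j(Q)|<1$ for $j\neq i$. So $Q'$ is a contact, and $x_i(Q')+1\le x_i(Q)-g_i(Q)<v_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cubes}]
Put $c=(1-\eta)^{m-1}$. For every $q>0$ we have $1\le\exp(qV-cq\sum g_i(Q))$ on $\Omega$. Integration over all nonnegative gaps gives $|\Omega|\le e^{qV}(cq)^{-mN}$. With (\ref{skel}),
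\[
(p-q-K^m\ln p)\,V\le N\big(L-p-m\ln(cq)\big)+3R^m/p.
\]
First take $q=p/2$. Lemma \ref{lowcube} gives $V=O(R^m/p)$, so $N\sim R^m$ and
\begin{equation}\label{V}
V=O(N/p).
\end{equation}
Then take $q=p-K^m\ln p$. This gives $L\ge p+m\ln p+m\ln c-o(1)$. Since $K$ is arbitrary, this and Lemma \ref{lowcube} prove (\ref{goal1}).
\end{proof}

\textbf{Remark.} By the usual Legendre duality \cite{ruelle}, (\ref{goal1}) says that parallel hard cubes with volume $1+v$ per cube have entropy $m\ln(ev/m)+o(1)$ per cube as $v\to0$. This exceeds the cell model value $m\ln(2v/m)$ by $m(1-\ln2)$, which is about $0.61$ for squares and $0.92$ for cubes. The values $0.27$ and $0.13$ obtained by simulation in \cite{hhb} are therefore not the limits at close packing.

\section{The next term for squares}

Now $m=2$, and $K$ is odd and larger than a suitable absolute constant. Put
\[
\kappa:=\sqrt p\,(L-p-2\ln p).
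\]
By Lemma \ref{lowsq}, $\kappa$ is bounded above, and it remains to prove $\liminf\kappa\ge2\pi/\sqrt3$.

We write $(x_Q,y_Q)$ for positions, $(X_Q,Y_Q)$ for rounded positions, and $g_Q,g'_Q$ for the two gaps. Expectations refer to the uniform distribution on $\Omega$. Let $D$ be the relative entropy of the gaps with respect to independent exponential variables of mean $1/p$:
\[
D=-\ln|\Omega|-2N\ln p+p\,\E\sum_Q(g_Q+g'_Q).
\]
By (\ref{skel}) and (\ref{V}),
\begin{equation}\label{budget0}
D+p\,\E\Big[V-\sum_Q(g_Q+g'_Q)\Big]\le(\kappa+o(1))\,Np^{-1/2}.
\end{equation}
We will use the chain rule and convexity of relative entropy, and the inequality
\begin{equation}\label{var}
\E_\mu F\le D(\mu\|\mu_0)+\ln\E_{\mu_0}e^F.
\end{equation}

\subsection{Dividing the empty area}

The \emph{right neighbor} $rQ$ is the dot with $X_{rQ}=X_Q+1$ and $|Y_{rQ}-Y_Q|<1/2$, if there is one. The \emph{upper neighbor} $uQ$ is defined by exchanging the axes. Both are injective partial maps that depend only on the skeleton.

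If $Q=rQ^-$, put $a_Q:=x_Q-x_{Q^-}-1$. If there is no such $Q^-$, put $a_Q:=g_Q$. Since $Q^-$ is a contact, $e_Q:=a_Q-g_Q\ge0$, and also $a_Q<\eta$.

A dot that is not a contact may still reach into the gap of $Q$ near a corner. We measure this by
\[
f_Q:=\max\big(\{0\}\cup\{x_{Q'}+1-(x_Q-g_Q):\ X_{Q'}<X_Q,\ |y_{Q'}-y_Q|<1\}\big).
\]
Non-overlap gives $f_Q\le g_Q$. Let $F_Q$ be the union of these open rectangles:
\begin{enumerate}
\item $(x_Q-g_Q+f_Q,\,x_Q)\times(y_Q,\,y_Q+1)$,
\item the slab of width $g_Q$ from Lemma \ref{slab},
\item the rectangle of width $a_Q$ between $Q^-$ and $Q$, over their common range of heights, if $Q^-$ exists.
\end{enumerate}
Each is empty and has its right side on the left side of $Q$. So the sets $F_Q$ are pairwise disjoint. The third rectangle has height at least $1/3$, and therefore
\begin{equation}\label{F}
|F_Q|\ge g_Q-\eta f_Q+e_Q/3\ge a_Q/3.
\end{equation}
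Define $a'_Q,e'_Q,f'_Q,F'_Q$ by exchanging the axes. From (\ref{V}) and (\ref{F}),
\begin{equation}\label{a}
\sum_Q(a_Q+a'_Q)\le6V=O(N/p).
\end{equation}
Let $U$ be the empty area outside all the sets $F_Q$ and $F'_Q$.

\begin{lem}\label{budget}
There is an absolute constant $c_1$ such that
\[
(1-c_1\eta)D+p\,\E U+\frac p4\,\E\sum_Q(e_Q+e'_Q)\le(\kappa+o(1))\,Np^{-1/2}.
\]
\end{lem}
\begin{proof}
We have $|F_Q\cap F'_{Q'}|\le a_Qa'_{Q'}$, and each of these sets meets a bounded number of others. The total overlap is thus at most an absolute constant times $\sum(a_Q^2+a_Q'^2)$. Also $a_Q^2\le2g_Q^2+2\eta e_Q$. For small $\eta$, (\ref{F}) now gives
\[
V-\sum(g_Q+g'_Q)\ge U+\frac14\sum(e_Q+e'_Q)-\eta\sum(f_Q+f'_Q)-c_0\sum(g_Q^2+g_Q'^2),
\]
with $c_0$ absolute. We bound the last two sums using $D$.

Reveal all the $g'_Q$, and then the $g_Q$ in order of $X_Q$. The number $f_Q$ is known before $g_Q$ is revealed, and $g_Q\ge f_Q$. A distribution on $[f,\infty)$ has relative entropy at least $pf$ with respect to the exponential distribution of mean $1/p$. The chain rule gives $p\,\E\sum f_Q\le D$. By symmetry, $p\,\E\sum f'_Q\le D$.

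For an exponential variable $g$ of mean $1/p$,
\[
\E\exp\frac{p\min(g,\eta)^2}{2\eta}\le1+\E\Big[\frac{pg^2}{2\eta}\,e^{pg/2}\Big]=1+\frac8{p\eta}.
\]
Our gaps are smaller than $\eta$, so (\ref{var}) gives $p\,\E\sum(g_Q^2+g_Q'^2)\le2\eta D+32N/p$. Insert these bounds in (\ref{budget0}).
\end{proof}

We take $K$ so large that $c_1\eta<1$. Then each of the three terms on the left in Lemma \ref{budget} is $O(Np^{-1/2})$.

\subsection{Offsets of neighboring rows}

Fix $n\ge2$. Call $Q$ \emph{regular} if the skeleton covers the square of side $10n+21$ concentric with its rounded square. By (\ref{V}) and $R\ge p$, only $O(N/p)$ dots are not regular.

In such a covered square, either all $X$ coordinates agree modulo 1, or all $Y$ coordinates do. Indeed, $X$ is constant modulo 1 along each row of cells, and $Y$ along each column. If two adjacent rows have different residues, no rounded square meets both. The line between them then fixes the residue of $Y$ in every column.

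So the skeleton near a regular dot consists of straight columns or of straight rows. Since $K$ is odd, adjacent ones are never shifted by exactly $1/2$. It follows that the dots $Q_{ij}:=r^iu^jQ$ exist for $0\le i,j\le n$, and that $r$ and $u$ commute on them. Define $S(Q),T(Q)\in\R^n$ by
\[
S_j(Q):=p^{3/4}\big(x_{Q_{0j}}-x_{Q_{0,j-1}}\big),\qquad
T_i(Q):=p^{3/4}\big(y_{Q_{i-1,0}}-y_{Q_{i0}}\big).
\]
For $0\le j\le n$ let $\partial_j:=\partial/\partial S_j-\partial/\partial S_{j+1}$, omitting terms with index $0$ or $n+1$. This is the derivative corresponding to a shift of row $j$. Put
\[
\cH\varphi:=\frac12\sum_{j=0}^n\big(\partial_j^2\varphi+(\partial_j\varphi)^2\big).
\]
Let $D_x$ and $D_y$ be the relative entropies of $(g_Q)$ and $(g'_Q)$ separately. The reference distribution is a product, so $D_x+D_y\le D$.

\begin{lem}\label{test}
For each fixed $\varphi\in C_c^\infty(\R^n)$,
\[
-\sum_{Q\ \mathrm{regular}}\E\,\cH\varphi(S(Q))\le(n+1)\sqrt p\,D_x+o(N).
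\]
The same holds for $T$ and $D_y$. It also holds for the first coordinate alone, with $n$ replaced by 1.
\end{lem}
\begin{proof}
Put $\delta=p^{-1/4}$. Order the dots by $X_Q$. Let $d_Q$ be the expected relative entropy of $g_Q$ conditioned on all earlier horizontal gaps, so that $\sum d_Q=D_x$. We claim that for regular $Q$, uniformly,
\begin{equation}\label{step}
\E\big[\varphi(S(rQ))-\varphi(S(Q))\big]\le
\sum_{j=0}^n\big(d_{Q_{1j}}+O(\delta p)\,\E e_{Q_{1j}}\big)+\delta^2\,\E\,\cH\varphi(S(Q))+O(\delta^3).
\end{equation}

Recall that $X_{Q_{1j}}=X_{Q_{0j}}+1$. If two of the numbers $X_{Q_{0j}}$ differ by at least 1, then for large $p$ both $S(Q)$ and $S(rQ)$ lie outside the support of $\varphi$, and (\ref{step}) is trivial.

Otherwise all the dots $Q_{0j}$ precede all the dots $Q_{1j}$. Let $A_j=pg_{Q_{1j}}$. By the chain rule and convexity, the distribution of $A$ given $S(Q)$ has expected relative entropy at most $\sum_jd_{Q_{1j}}$ with respect to independent exponentials of mean 1. Write $(\nabla A)_j=A_j-A_{j-1}$. Then
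\[
S(rQ)=S(Q)+\delta\nabla A+O\Big(\delta p\sum_je_{Q_{1j}}\Big).
\]
Under the reference distribution $\mu_0$, the variables $A_j-1$ are independent with mean 0 and variance 1, and $\nabla A=\nabla(A-1)$. Taylor's formula for $e^\varphi$ gives, uniformly in $S$,
\[
\ln\E_{\mu_0}\exp\big(\varphi(S+\delta\nabla A)-\varphi(S)\big)=\delta^2\cH\varphi(S)+O(\delta^3).
\]
So (\ref{step}) follows from (\ref{var}), applied conditionally on $S(Q)$.

Sum (\ref{step}) over regular $Q$. Since $r$ is injective, the left side cancels up to $O(N/p)$. Each dot occurs as $Q_{1j}$ at most $n+1$ times. By Lemma \ref{budget}, the terms containing $e$ sum to $O(\delta^3N)$. Dividing by $\delta^2$ proves the inequality. The other statements have the same proof.
\end{proof}

\subsection{The limiting statistics}

Choose a regular dot uniformly at random, independently of the packing. Pass to a sequence $z\to\infty$ along which $\kappa$ tends to its lower limit $\kappa_*$ and
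\[
\sqrt p\,D_x/N\to I_x,\qquad\sqrt p\,D_y/N\to I_y,\qquad p^{3/2}\,\E U/N\to I_U.
\]
We may also assume that $(S(Q),T(Q))$ converges in distribution in the compact space $[-\infty,\infty]^{2n}$. Call the limit $(S,T)$. Lemmas \ref{budget} and \ref{test} give
\begin{align}
\kappa_*&\ge(1-c_1\eta)(I_x+I_y)+I_U,\label{lim1}\\
-\E\,\cH\varphi(S)&\le(n+1)I_x\qquad\text{for all }\varphi\in C_c^\infty(\R^n),\label{lim2}
\end{align}
and likewise for $T$. Test functions are extended by zero to infinite arguments. Write $\bar S$ and $\bar T$ for the averages of the coordinates.

\begin{lem}\label{holes}
Almost surely the $2n$ coordinates of $(S,T)$ are finite, nonzero and of the same sign. Moreover, $I_U\ge\E\,\bar S\bar T$.
\end{lem}
\begin{proof}
By (\ref{a}), $p^{3/4}a_{Q_{ij}}$ and $p^{3/4}a'_{Q_{ij}}$ tend to 0 in probability. The pair $(S_j,T_i)$ at $Q$ differs from $(S_1,T_1)$ at $Q_{i-1,j-1}$ by a bounded number of these terms. The map $Q\mapsto Q_{i-1,j-1}$ is injective, and almost all dots are regular. Hence in the limit every pair $(S_j,T_i)$ has the distribution of $(S_1,T_1)$.

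\emph{No zeros.} Lemma \ref{test} for one coordinate gives $-\E[\varphi''(S_1)+\varphi'(S_1)^2]\le2I_x$. Take $\varphi(s)=-\epsilon^2\chi(s/\epsilon)$ with $\chi\in C_c^\infty(\R)$, and let $\epsilon\to0$. We get $\chi''(0)\Pr(S_1=0)\le2I_x$. Since $\chi$ is arbitrary, $S_1\ne0$ almost surely. The same holds for $T_1$.

\emph{Signs.} Put $s=p^{-3/4}S_1(Q)$ and $t=p^{-3/4}T_1(Q)$, and move the lower left corner of $Q$ to the origin. The dots $Q_{10},Q_{01},Q_{11}$ then have their lower left corners at
\[
(1+a_{Q_{10}},\,-t),\qquad(s,\,1+a'_{Q_{01}}),\qquad(1+s+a_{Q_{11}},\,1-t+a'_{Q_{11}}).
\]
Here $|s|,|t|<1/2+\eta$. If $s<-a_{Q_{11}}$ and $t>a'_{Q_{11}}$, then $Q$ and $Q_{11}$ overlap. If $s>a_{Q_{10}}$ and $t<-a'_{Q_{01}}$, then $Q_{10}$ and $Q_{01}$ overlap. So in the limit $S_1$ and $T_1$ have the same sign, and hence so does every pair $S_j,T_i$.

\emph{Holes.} Since $Q$ is regular, at least one of $|s|,|t|$ is smaller than $\eta$. The four dots therefore cover $[3/4,5/4]^2$ except for an area bounded by an absolute constant times $\eta$. A fifth dot coming within $1/10$ of $(1,1)$ would cover at least $0.15^2$ of that square. For small $\eta$ there is no such dot.

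Fix $M$, and let $\tilde s,\tilde t$ be $s,t$ truncated to $[-Mp^{-3/4},Mp^{-3/4}]$. If $st>0$, the open rectangle with opposite corners $(1,1)$ and $(1+\tilde s,1-\tilde t)$ misses the four dots. For large $p$ it is therefore empty, and the rectangles of different dots $Q$ are disjoint. Each $F_{Q'}$ meets a bounded number of these rectangles and covers at most $a_{Q'}Mp^{-3/4}$ of each, and similarly for $F'_{Q'}$. By (\ref{a}),
\[
U\ge\sum_{Q\ \mathrm{regular}}\max(\tilde s\tilde t,0)-O(MNp^{-7/4}).
\]
Passing to the limit gives $I_U\ge\E[\min(|S_1|,M)\min(|T_1|,M)]$. Letting $M\to\infty$ gives $I_U\ge\E\,S_1T_1$. Since $I_U$ is finite and both factors are nonzero, both are finite almost surely. Finally, $\E\,S_1T_1=\E\,\bar S\bar T$.
\end{proof}

\begin{lem}\label{kinetic}
Let $\gamma_n:=\lambda_{n-1}/(n^2(n+1))$. Then $I_x\ge\gamma_n\E\,\bar S^{-2}$ and $I_y\ge\gamma_n\E\,\bar T^{-2}$.
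\end{lem}
\begin{proof}
We first show, as in \cite{dv}, that $S$ has a density $\psi^2$ with $\psi\in H^1(\R^n)$ and
\begin{equation}\label{H1}
\frac12\sum_{j=0}^n\int(\partial_j\psi)^2\le(n+1)I_x.
\end{equation}
Condition (\ref{lim2}) is preserved by translating and averaging the distribution of $S$. So it holds for the smooth positive density $\rho$ obtained by convolution with a Gaussian. Integration by parts turns it into
\[
\frac12\sum_j\int\big(\partial_j\varphi\,\partial_j\rho-(\partial_j\varphi)^2\rho\big)\le(n+1)I_x.
\]
By approximation this extends to Lipschitz $\varphi$ of compact support. Take $\varphi=\frac12\max(\ln(\rho/\epsilon),0)$ and let $\epsilon\to0$. This proves (\ref{H1}) for $\sqrt\rho$. Now shrink the Gaussian. A subsequence of the functions $\sqrt\rho$ converges weakly in $H^1$ and locally in $L^2$, and its limit is the required $\psi$.

Use the coordinates $w_j=S_1+\dots+S_j$. Then $\partial_j=\partial/\partial w_j$ for $j\ge1$, and $w_n=n\bar S$. For almost every $w_n$, the function $\psi(\,\cdot\,,w_n)$ belongs to $H^1(\R^{n-1})$. By Lemma \ref{holes} it vanishes almost everywhere outside the simplex $\mathrm{sign}(w_n)\,W_{n-1}(|w_n|)$. So it belongs to $H_0^1$ of that simplex. The eigenvalue from Section 3 gives
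\[
\frac12\sum_{j=1}^{n-1}\int(\partial_j\psi)^2\ge\lambda_{n-1}\int\frac{\psi^2}{w_n^2}=\frac{\lambda_{n-1}}{n^2}\,\E\,\bar S^{-2}.
\]
Combine this with (\ref{H1}). The proof for $T$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem \ref{squares}]
Put $\gamma=(1-c_1\eta)\gamma_n$. By (\ref{lim1}) and Lemmas \ref{holes} and \ref{kinetic},
\[
\kappa_*\ge\E\Big[\frac{\gamma}{\bar S^2}+\frac{\gamma}{\bar T^2}+\bar S\bar T\Big]
\ge\E\Big[\frac{2\gamma}{\bar S\bar T}+\bar S\bar T\Big]\ge2\sqrt{2\gamma}.
\]
The number $\kappa_*$ does not depend on $n$ or $K$. As they grow, $\gamma\to\pi^2/6$, so $\kappa_*\ge2\pi/\sqrt3$. With Lemma \ref{lowsq} this proves (\ref{goal2}).
\end{proof}

\section{Other shapes of the dot}

If $d(B)<1$, then $Z_R(z)\le z^{(d(B)+o(1))R^2}e^{R^2}$ for $z\ge1$. So $P_B(z)\le d(B)L+1$, and Theorem \ref{shapes} follows from Lemma \ref{cont}. This covers round dots.

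If $d(B)=1$, then by compactness translates of $B$ tile the plane. It is classical that $B$ is then a parallelogram or a centrally symmetric hexagon \cite{gruber}. A tiling by translates of such a hexagon is edge to edge, because its corners cannot be fitted together into a half-plane. The tiling is therefore unique up to translation.

Let $b_1,b_2,b_3$ be three consecutive edge vectors of the hexagon, and let $\alpha_i>0$ be the area spanned by the two other than $b_i$. Then
\begin{equation}\label{alpha}
\alpha_1+\alpha_2+\alpha_3=1,\qquad\alpha_2b_2=\alpha_1b_1+\alpha_3b_3.
\end{equation}

\begin{lem}\label{J}
Let $A_1,A_2,A_3$ be independent exponential variables of mean 1. The maximum $J$ of the density of $\alpha_1A_1-\alpha_2A_2+\alpha_3A_3$ is smaller than 1.
\end{lem}
\begin{proof}
Put $\beta=\alpha_1+\alpha_2$. The density of $\alpha_1A_1-\alpha_2A_2$ has maximum $1/\beta$, and it exceeds $e^{-\tau}/\beta$ exactly on $(-\tau\alpha_2,\tau\alpha_1)$. So the density in the lemma, at a point $x$, is
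\[
\frac1\beta\int_0^\infty e^{-\tau}\Pr(x-\tau\alpha_1<\alpha_3A_3<x+\tau\alpha_2)\,d\tau
<\frac1\beta\int_0^\infty e^{-\tau}\big(1-e^{-\tau\beta/\alpha_3}\big)\,d\tau=1.
\]
The inequality holds because, among intervals of a given length, the one starting at 0 is the only most probable one. The density is continuous and vanishes at infinity, so $J<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shapes} for hexagons]
Fix a small $\epsilon>0$ and a much smaller $\epsilon'>0$. Call a dot \emph{surrounded} if there is a dot within $\epsilon'$ of each of the six neighboring positions given by the tiling. By compactness and uniqueness of the tiling, every other dot has an empty area bounded below within a bounded distance. So in a packing of $N$ dots in $[0,R]^2$, with $V=R^2-N$, the number $n$ of dots that are not surrounded satisfies
\[
n\le c(V+R),\qquad c=c(B,\epsilon').
\]

For a surrounded dot and $i=1,2,3$, let $G_i\ge0$ be $|b_i|$ times the width of the gap along its edge $b_i$. The rectangles in these gaps, shortened by $O(\epsilon')$ at both ends, are empty and pairwise disjoint. Hence
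\begin{equation}\label{hexarea}
(1-\epsilon)\sum(G_1+G_2+G_3)\le V.
\end{equation}
Fix the three neighbors across these edges and vary the position $v$ of the dot. The map $v\mapsto(G_1,G_3)$ has Jacobian $\alpha_2$. By (\ref{alpha}), $\alpha_1G_1-\alpha_2G_2+\alpha_3G_3$ is constant. So for $q>0$ the integral below is $q^{-2}$ times a value of the density in Lemma \ref{J}:
\begin{equation}\label{hexint}
\int_{G_1,G_2,G_3\ge0}e^{-q(G_1+G_2+G_3)}\,dv\le J/q^2.
\end{equation}

Join each surrounded dot to its neighbor across $b_2$. This divides the packing into $n$ chains. Each starts with a dot that is not surrounded and continues with some number $\ell\ge0$ of surrounded dots. Fix the starting dots and the lengths. Reveal the remaining dots one at a time, always extending the first unfinished chain whose next dot has its three neighbors already revealed. Whether a chain qualifies can be read from the revealed positions, because the two side neighbors lie within $2\epsilon'$ of known translates of its last dot. Some chain always qualifies, because the directions to the three neighbors lie in a fixed open half-plane. We can therefore apply (\ref{hexint}) successively to all $N-n$ surrounded dots.

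In this proof define $p$ and $q$ by
\[
q=(1-\epsilon)^2p,\qquad ze^{-p}J/q^2=1-\epsilon.
\]
By (\ref{hexarea}) and the bound on $n$, every packing satisfies
\[
1\le e^{(1-\epsilon)pV-q\sum(G_1+G_2+G_3)}\le
e^{p(R^2-N)+\epsilon pR-\epsilon pn/c}\,e^{-q\sum(G_1+G_2+G_3)}.
\]
Multiply by $z^N$, integrate, and sum over $n$ and the lengths:
\[
Z_R(z)\le e^{pR^2+\epsilon pR}\sum_{n\ge0}\frac1{n!}\Big(R^2\,ze^{-p}\,e^{-\epsilon p/c}\sum_{\ell\ge0}(1-\epsilon)^\ell\Big)^n.
\]
Since $ze^{-p}=O(p^2)$, it follows that
\[
P_B(z)\le p+o(1)=L-2\ln L+\ln J-5\ln(1-\epsilon)+o(1).
\]
Let $\epsilon\to0$ and use Lemma \ref{cont}. Any positive $c_B<\ln(1/J)$ works.
\end{proof}

\section{Conclusions}
\begin{itemize}
\item For non-overlapping translates of a fixed convex dot in the plane, positioning with precision $1/k$ gives at most
\[
2\ln k-2\ln(2\ln k)-(1+o(1))\,\pi\sqrt{\frac{2}{3\ln k}}
\]
nats per dot area. Exactly the parallelograms reach this value.
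\item For squares it is reached by separate one-dimensional codes in bands of rows and columns, laid along a lattice turned by an angle of about $(\pi^2/3)^{1/4}(2\ln k)^{-3/4}$.
\item For cubes in dimension $m$ the capacity is $m$ times the one-dimensional capacity, up to $o(1)$. We have not determined the next term for $m\ge3$, or the exact loss for hexagons.
\item All statements are asymptotic in $k$. The corrections decay slowly, so the formulas should not be used as numerical estimates for small $k$.
\end{itemize}

\end{document}
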